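\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Gr}{Graph}
\DeclareMathOperator{\Epi}{Epi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Lagrange Multipliers via Pointed Closed Convex Processes: Exact Existence Criteria in Locally Convex Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garc\'ia-Casta\~no and Melguizo Padial proved that a convex set-valued program in normed spaces, with solid ordering cones and a Slater point, has a pointed closed convex process as a Lagrange multiplier at each nondominated point. We replace convexity and the Slater condition by an order-theoretic calmness condition. In Banach spaces it is always sufficient, and it is necessary as soon as one of the two cones is solid. We also answer the question of those authors on locally convex spaces. For Fr\'echet spaces, their theorem holds exactly when the constraint space has a continuous norm or the objective space is not normable. Finally, we show that their existence result needs no interior points in the objective cone, and that for closed convex programs both cones may have empty interior.
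\end{abstract}

\noindent\textbf{AMS classification:} 90C29, 90C26, 90C46, 90C48, 46A04

\section{Introduction}

In set-valued optimization, the objective and the constraints are multifunctions with values in preordered vector spaces. Solutions can be defined by comparing points, by comparing sets, or through a lattice of sets; see \cite{Jahn,KTZ}. We follow the first of these routes, the vector approach. A familiar difficulty there is that linear multipliers are suited to weakly or properly minimal points, and may fail to detect an arbitrary minimal point.

One remedy is to use set-valued dual variables, as in \cite{HL,GM19}. Garc\'ia-Casta\~no and Melguizo Padial \cite{GM22} attached to each nondominated point $y_0$ of a convex program a family $\Gamma_{y_0}$ of pointed closed convex processes with full domain. They proved that this family is non-empty and consists of Lagrange multipliers, provided that the spaces are normed, both ordering cones are solid, and the Slater condition holds. They asked whether the theory extends to nonconvex programs and to locally convex spaces, and how the choice of a multiplier affects the solutions of the unconstrained program.

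The same authors treated nonconvex programs in normed spaces in \cite{GM26}, which is the work closest to ours. Their multipliers have graphs with non-empty algebraic interior. Existence is derived from sufficient conditions: a Lipschitz property, a bounded base for the objective cone, and a nondegeneracy assumption. To our knowledge, the question on locally convex spaces has remained open.

A second line of work concerns exact penalties. For scalar programs, Clarke's calmness \cite{Clarke} is equivalent to exact penalization \cite{Burke}; recent global forms of this principle appear in \cite{GM26b,Peng}. Huang, Teo, and Yang \cite{HTY} proved that a local calmness condition for vector programs is equivalent to local exactness of a given vector-valued penalty. Other vector penalty principles can be found in \cite{Ye,ChengMao}. We borrow from this literature the idea of calmness and that of penalizing along a fixed direction.

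In this paper, we improve the multiplier theorem of \cite{GM22} in three respects. First, we give a condition for the existence of a multiplier among all closed convex processes with full domain. It involves no convexity or continuity of the data, and it is necessary and sufficient for all the spaces and cones considered in \cite{GM22}. In Banach spaces it is strictly weaker than the main hypothesis of \cite{GM26}. Second, we characterize the pairs of locally convex spaces for which $\Gamma_{y_0}$ remains non-empty. The theorem can fail for a linear program with values in $\R^2$, whereas it holds for every pair of Fr\'echet spaces in which the objective space is not normable. Third, we obtain multipliers for cones with empty interior, including cases where no separating functional exists.

Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:main} contains the main result, Theorem~\ref{main}, and its explicit forms in Corollary~\ref{cor}. Cones with empty interior are the subject of Section~\ref{sec:cq}. In Section~\ref{sec:dual} we characterize strong duality and construct one multiplier which serves all nondominated points. Section~\ref{sec:sens} relates calmness to the behaviour of the value map, and Section~\ref{sec:con} lists what remains open.

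\section{Preliminaries and Notation}\label{sec:pre}

Throughout, $Y$ and $Z$ are real Hausdorff locally convex spaces with duals $Y^*$ and $Z^*$, and $\pi:Z\times Y\to Z$ is the projection. If $Y$ is normed, $B_Y$ is its closed unit ball. We put $\cone(A):=\{ta:t\ge0,\ a\in A\}$. A convex set is \emph{linearly bounded} if it contains no half-line. A closed convex set containing the origin has this property if and only if it contains no half-line issuing from the origin. We abbreviate lower semicontinuous to lsc. Seminorms are finite-valued. On a barrelled space, in particular on a Fr\'echet space, every lsc seminorm is continuous.

A convex cone $K\ni0$ is \emph{pointed} if $K\cap(-K)=\{0\}$, \emph{solid} if $\inte K\neq\emptyset$, and \emph{generating} if $K-K$ is the whole space. We fix convex cones $Y_+\subset Y$ and $Z_+\subset Z$, and write $\le$ for both induced preorders. If $Y_+$ is generating, then each finite subset of $Y$ has an upper bound in $Y_+$. Our only standing hypothesis is that $Y_+$ is not a linear subspace. It implies $\inte(Y_+)\cap(-Y_+)=\emptyset$, and it allows us to fix
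\[
k\in Y_+\setminus(-Y_+).
\]
A point $y_0$ is \emph{nondominated} by $A\subset Y$ if $A\cap(y_0-Y_+)\subset y_0+Y_+$. In that case
\begin{equation}\label{nd}
a\not\le y_0-sk,\qquad \forall a\in A+Y_+,\ \forall s>0.
\end{equation}
Otherwise some $a'\in A$ would satisfy $a'\le y_0-sk\le y_0$, hence $y_0\le a'$, and so $k\le0$.

A map $\Delta:Z\rightrightarrows Y$ is a \emph{process} if its graph is a cone. It is called closed, convex, or pointed when its graph is so. The set of closed convex processes with $\Delta(z)\ne\emptyset$ for all $z\in Z$ is denoted by $P(Z,Y)$. We write $\Delta^{-1}(W):=\{z:\Delta(z)\cap W\neq\emptyset\}$. We need the following case of the Robinson--Ursescu theorem \cite{Robinson,Ursescu}; see also \cite[Section~1.3]{Zal}.

\begin{theorem}\label{RU}
Let $Z$ be barrelled, $Y$ a Fr\'echet space, and $\Delta\in P(Z,Y)$. Then $\Delta^{-1}(W)$ is a neighbourhood of $0$ in $Z$ for every neighbourhood $W$ of $0$ in $Y$.
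\end{theorem}

\section{Problem Formulation and Existence of Lagrange Multipliers}\label{sec:main}

After stating the program, we introduce two notions. Calmness is a property of the program, and admissibility is a property of the spaces. Theorem~\ref{main} describes how together they govern the existence of pointed multipliers.

Let $\Omega$ be a set, and let $F:\Omega\rightrightarrows Y$ and $G:\Omega\rightrightarrows Z$ have non-empty values. For $z\in Z$, consider
\[
\text{Min } F(x)\quad\text{such that}\quad x\in\Omega,\quad z\in G(x)+Z_+.\tag*{$(P(z))$}
\]
Let $V(z)$ be the union of the sets $F(x)$ over the feasible points of $(P(z))$. Note that $V(z)\subset V(z')$ if $z\le z'$. We put
\[
E:=\{(z,y):y\in V(z)+Y_+\},
\]
and we call the program \emph{convex} if $E$ is convex. The set $E$ is the projection onto $Z\times Y$ of
\begin{equation}\label{L}
L:=\{(x,z,y):x\in\Omega,\ z\in G(x)+Z_+,\ y\in F(x)+Y_+\}.
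\end{equation}
Thus the program is convex when, as in \cite{GM22}, $\Omega$ lies in a vector space and the epigraphs $\Epi(F):=\Gr(F+Y_+)$ and $\Epi(G):=\Gr(G+Z_+)$ are convex.

Each $\Delta\in P(Z,Y)$ determines the program
\[
\text{Min } F(x)+\Delta(G(x)+Z_+)\quad\text{such that}\quad x\in\Omega,\tag*{$(P[\Delta])$}
\]
whose set of values is
\[
\Psi(\Delta):=\bigcup_{z\in Z}\bigl(V(z)+\Delta(z)\bigr)\supset V(0).
\]
A \emph{minimizer} of either program is a pair $(x,y)$ in which $x$ is feasible and $y$ is a value of the objective at $x$ that is nondominated by the set of all values.

\begin{definition}
We write $y_0\in ND(P(0))$ if $y_0\in\cl V(0)$ and $y_0$ is nondominated by $V(0)$. For such a point, a process $\Delta\in P(Z,Y)$ is called
\begin{itemize}
\item[(i)] a \emph{Lagrange multiplier} at $y_0$ if $y_0$ is nondominated by $\Psi(\Delta)$;
\item[(ii)] a \emph{strict multiplier} at $y_0$ if the conditions $y\in V(z)$, $w\in\Delta(z)$, and $y+w\le y_0$ imply $(z,w)=(0,0)$.
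\end{itemize}
\end{definition}

The condition $y_0\in\cl\Psi(\Delta)$, required in \cite{GM22}, holds automatically. The full domain of $\Delta$ is essential, since otherwise the process with graph $\{(0,0)\}$ would always qualify.

\begin{definition}[\cite{GM22}]
Let $y_0\in ND(P(0))$. Let $\mathcal S'(y_0)$ be the set of non-zero pairs $(z^*,y^*)\in Z^*\times Y^*$ such that $z^*(z)+y^*(y)\ge y^*(y_0)$ for all $(z,y)\in E$. The family $\Gamma_{y_0}$ consists of those $\Delta\in P(Z,Y)$ for which some $(z^*,y^*)\in\mathcal S'(y_0)$ satisfies
\begin{equation}\label{gamma}
y^*(w)-z^*(z)>0,\qquad\forall (z,w)\in\Gr(\Delta)\setminus\{(0,0)\}.
\end{equation}
\end{definition}

In \cite{GM22} the pair is also required to be non-negative on $Z_+\times Y_+$. This follows from $E+(Z_+\times Y_+)=E\ne\emptyset$. The next lemma, which isolates the argument of \cite{GM22}, shows that strict multipliers enjoy all the conclusions of the theorem proved there.

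\begin{lemma}\label{strict}
Let $y_0\in ND(P(0))$.
\begin{itemize}
\item[(i)] A strict multiplier $\Delta$ at $y_0$ is a Lagrange multiplier. A pair $(x_0,y_0)$ is a minimizer of $(P[\Delta])$ if and only if it is a minimizer of $(P(0))$, and then $\Delta(G(x_0)+Z_+)\cap(-Y_+)=\{0\}$.
\item[(ii)] Every member of $\Gamma_{y_0}$ is a pointed strict multiplier at $y_0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Strictness gives $\Psi(\Delta)\cap(y_0-Y_+)=V(0)\cap(y_0-Y_+)$, so $\Delta$ is a Lagrange multiplier. Suppose $y_0=y+w$ with $y\in F(x_0)$, $z\in G(x_0)+Z_+$, and $w\in\Delta(z)$. Then $(z,w)=(0,0)$, so $x_0$ is feasible for $(P(0))$ and $y_0\in F(x_0)$. The converse holds because $0\in\Delta(0)$. For the last equality, apply strictness with $y=y_0$.

(ii) Pointedness is immediate from \eqref{gamma}. If $y\in V(z)$, $w\in\Delta(z)$, and $y+w\le y_0$, then $(z,y_0-w)\in E$. Hence $z^*(z)-y^*(w)\ge0$, and \eqref{gamma} forces $(z,w)=(0,0)$.
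\end{proof}

\begin{definition}
The program is \emph{calm} at $y_0\in ND(P(0))$ if there are a neighbourhood $U$ of $0$ in $Z$ and a vector $e\in Y$ such that
\begin{equation}\label{calm}
y+te\not\le y_0,\qquad\forall t>0,\ \forall u\in U,\ \forall y\in V(tu).
\end{equation}
\end{definition}

\begin{remark}\label{rem:calm}
The quotients $(y_0-y)/t$ in \eqref{calm} need not be bounded in any sense. We only ask that some vector be majorized by none of them. The condition survives if $U$ is shrunk or $e$ is replaced by any $e'\ge e$. So we may assume that $U$ is closed and absolutely convex, and that $e\ne0$. For $Y=\R$, $Y_+=\R_+$, and $Z$ normed, calmness is the classical requirement that $\inf V(z)\ge y_0-c\|z\|$ for some $c$ and all $z$.
\end{remark}

The processes constructed in \cite{GM22} are generated by balls. We use linearly bounded sets in their place.

\begin{definition}
Let $C\subset Z\times Y$ be closed, convex, and linearly bounded, with $\cone(\pi(C))=Z$. We call $C$ a \emph{full base} if $(0,0)\notin C$, and an \emph{admissible set} if $(0,0)\in C$. The pair $(Z,Y)$ is \emph{admissible} if $Z\times Y$ contains an admissible set.
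\end{definition}

\begin{lemma}\label{base}
\begin{itemize}
\item[(i)] If $C$ is a full base, then $\cone(C)$ is the graph of a pointed process $\Delta_C\in P(Z,Y)$.
\item[(ii)] Let $B$ be an admissible set, $N$ a closed convex neighbourhood of $(0,0)$, and $(0,-e)\notin N$. Then $(0,e)+(B\cap N)$ is a full base.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The cone is convex and projects onto $Z$. It is pointed, because $tc=-t'c'$ with $t,t'>0$ and $c,c'\in C$ would put the origin in $C$. To see that it is closed, let $t_\alpha c_\alpha\to d\ne0$ with $t_\alpha\ge0$ and $c_\alpha\in C$. Passing to a subnet, assume $t_\alpha\to t\in[0,\infty]$. If $t=\infty$, then $c_\alpha\to0$, which is impossible. If $t=0$, take $c\in C$ and $s>0$. The points $(1-st_\alpha)c+st_\alpha c_\alpha$ eventually lie in $C$ and converge to $c+sd$. Then $C$ contains a half-line, which is also impossible. Thus $0<t<\infty$ and $d/t=\lim c_\alpha\in C$.

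(ii) Each point of $B$ has a positive multiple in $B\cap N$, so $\cone(\pi(B\cap N))=Z$. The other requirements are clear.
\end{proof}

\begin{proposition}\label{adm}
If $Z$ has an lsc norm, then $(Z,Y)$ is admissible. Moreover, if $Y$ is normable or is a Fr\'echet space, the following are equivalent.
\begin{itemize}
\item[(i)] The pair $(Z,Y)$ is admissible.
\item[(ii)] $P(Z,Y)$ contains a pointed process.
\item[(iii)] Either $Z$ has an lsc norm, or $Y$ is not normable and $Z$ has a sequence of lsc seminorms which separates points.
\end{itemize}
\end{proposition}

\begin{proof}
If $\nu$ is an lsc norm on $Z$, then $\{\nu\le1\}\times\{0\}$ is an admissible set. Since $Y\neq\{0\}$, Lemma~\ref{base} gives (i)$\Rightarrow$(ii).

(ii)$\Rightarrow$(iii). Let $\Delta\in P(Z,Y)$, and let $(W_n)$ be a base of absolutely convex neighbourhoods of $0$ in $Y$. The sets $D_n:=\cl\Delta^{-1}(W_n)$ are closed, convex, and absorbing. Hence the gauge $q_n$ of $D_n\cap(-D_n)$ is an lsc seminorm. If $z$ belongs to every $D_n$, then every neighbourhood of $(z,0)$ meets the closed set $\Gr(\Delta)$. Therefore
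\begin{equation}\label{ker}
q_n(z)=0\ \ \forall n\quad\Longrightarrow\quad \pm(z,0)\in\Gr(\Delta).
\end{equation}
If $\Delta$ is pointed, it follows that $(q_n)$ separates points. If in addition $Y$ is normable, we can take $W_n=W_1/n$. Then $q_n=nq_1$, so $q_1$ is a norm.

(iii)$\Rightarrow$(i). We may assume that $Y$ is a non-normable Fr\'echet space and that $(q_n)$ is a separating sequence of lsc seminorms on $Z$. For every continuous seminorm $p$ on $Y$, the set $\{p\le1\}$ is unbounded, by Kolmogorov's normability criterion. Since weakly bounded sets are bounded, some $f\in Y^*$ is unbounded on it. Let $(r_n)$ be a sequence of seminorms defining the topology of $Y$. Put $p_1:=r_1$. Given $p_n$, choose $f_n\in Y^*$ unbounded on $\{p_n\le1\}$, and put $p_{n+1}:=\max\{p_n,|f_n|,r_{n+1}\}$. Define
\[
B:=\{(z,y):\ p_n(y)^2+q_n(z)^2\le 1+f_n(y),\ \ \forall n\ge1\}.
\]
This set is closed and convex, and it contains the origin. If $t(z,y)\in B$ for all $t>0$, then dividing by $t^2$ and letting $t\to\infty$ gives $p_n(y)=q_n(z)=0$ for every $n$. Hence $(z,y)=(0,0)$, and $B$ is linearly bounded.

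We show that $\pi(B)=Z$ by a gliding hump argument in the manner of Eidelheit \cite{Eid}. Fix $z\in Z$ and put $s_0:=0$. Given $s_{n-1}$, the choice of $f_n$ provides $u_n\in Y$ such that, with $s_n:=s_{n-1}+u_n$,
\[
p_n(u_n)\le2^{-n},\qquad f_n(s_n)\ge\bigl(p_n(s_{n-1})+1\bigr)^2+q_n(z)^2.
\]
The seminorms $p_n$ increase and define the topology of $Y$. So $(s_n)$ is a Cauchy sequence; let $y$ be its limit. We have $p_n(u_j)\le2^{-j}$ for $j\ge n$, and $|f_n(u_j)|\le2^{-j}$ for $j>n$. Consequently
\[
p_n(y)\le p_n(s_{n-1})+1,\qquad f_n(s_n)\le 1+f_n(y).
\]
These inequalities give $(z,y)\in B$.
\end{proof}

We can now state the main result. No assumption is made on $\Omega$, $F$, or $G$ in its first two parts.

\begin{theorem}\label{main}
Let $y_0\in ND(P(0))$, and consider the following statements.
\begin{itemize}
\item[(a)] The program is calm at $y_0$.
\item[(b)] There is a pointed strict multiplier at $y_0$.
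\item[(c)] There is a Lagrange multiplier $\Delta$ at $y_0$.
\end{itemize}
Then (b) implies (c), and the following hold.
\begin{itemize}
\item[(i)] (a) implies (b) if $Z$ has an lsc norm. It also implies (b) if $Y_+$ is solid and $(Z,Y)$ is admissible.
\item[(ii)] (c) implies (a) in each of these cases:
\begin{itemize}
\item[(1)] $Z_+$ is solid;
\item[(2)] $Y_+$ is solid, $Z$ is barrelled, and $Y$ is a Fr\'echet space;
\item[(3)] $Z$ is finite-dimensional and $Y_+$ is generating;
\item[(4)] $\Gr(\Delta)$ is solid.
\end{itemize}
\item[(iii)] Suppose that the program is convex and $Y_+$ is solid. Then $\Gamma_{y_0}\neq\emptyset$ if and only if (a) holds and $(Z,Y)$ is admissible.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{strict} gives (b)$\Rightarrow$(c).

(i) Take $U$ and $e$ as in Remark~\ref{rem:calm}. It suffices to find a full base $C\subset U\times(e+Y_+)$. Indeed, a non-zero point of $\Gr(\Delta_C)$ then has the form $(tu,w)$ with $t>0$, $u\in U$, and $w\ge te$. By \eqref{calm}, no $y\in V(tu)$ satisfies $y+w\le y_0$. So $\Delta_C$ is strict, and it is pointed by Lemma~\ref{base}.

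If $\nu$ is an lsc norm on $Z$, we take
\begin{equation}\label{ray}
C:=\{u\in U:\nu(u)\le1\}\times\{e\}.
\end{equation}
Suppose now that $Y_+$ is solid and $B$ is an admissible set. Choose a non-zero $e'\in e+\inte Y_+$, and a closed convex neighbourhood $W$ of $0$ in $Y$ with $e'+W\subset e+Y_+$ and $-e'\notin W$. By Lemma~\ref{base}(ii), the set $C:=(0,e')+(B\cap(U\times W))$ is as required.

(ii) We claim that there are a neighbourhood $U$ of $0$ and a vector $w_0\in Y$ such that
\begin{equation}\label{major}
\forall u\in U\ \ \exists (z,w)\in\Gr(\Delta):\qquad u\le z,\quad w\le w_0.
\end{equation}
In case (1), take $z_0\in\inte Z_+$, $w_0\in\Delta(z_0)$, and $U:=z_0-Z_+$. In case (2), take $w_0\in\inte Y_+$ and $U:=\Delta^{-1}(w_0-Y_+)$, which is a neighbourhood of $0$ by Theorem~\ref{RU}. In case (3), choose $z_1,\dots,z_m$ whose convex hull $U$ is a neighbourhood of $0$. Pick $w_i\in\Delta(z_i)$ and an upper bound $w_0$ of $w_1,\dots,w_m$, and use the convexity of $\Gr(\Delta)$. In case (4), add to an interior point $(z',w')$ of $\Gr(\Delta)$ a point $(-z',w'')$ of $\Gr(\Delta)$. This gives an interior point $(0,w_0)$, so $U\times\{w_0\}\subset\Gr(\Delta)$ for some $U$. The claim is proved.

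Put $e:=w_0+k$. Suppose that $t>0$, $u\in U$, $y\in V(tu)$, and $y+te\le y_0$. With $(z,w)$ as in \eqref{major}, we have $y\in V(tz)$ and $tw\in\Delta(tz)$. Hence $y+tw\in\Psi(\Delta)$ and $y+tw\le y_0-tk$, contrary to \eqref{nd}. Thus \eqref{calm} holds.

(iii) Let $\Delta\in\Gamma_{y_0}$, with $(z^*,y^*)$ as in \eqref{gamma}. Then
\[
\{(z,w)\in\Gr(\Delta):y^*(w)-z^*(z)\le1\}
\]
is an admissible set. Moreover $y^*\ne0$, since otherwise \eqref{gamma} would give $z^*\le0$ on $Z$, and so $z^*=0$. Choose $e$ with $y^*(e)=2$, and put $U:=\{z^*\le1\}$. If \eqref{calm} failed, then $(tu,y_0-te)\in E$ for some $t>0$ and $u\in U$. This yields $z^*(u)\ge y^*(e)=2$, a contradiction.

Conversely, let \eqref{calm} hold with $U$ convex, and let $B$ be an admissible set. The set
\[
O:=\{t(u,-e-p):t>0,\ u\in U,\ p\in Y_+\}
\]
is convex, has non-empty interior, and is disjoint from the convex set $E-(0,y_0)$. By the separation theorem, there are $(z^*,y^*)\neq(0,0)$ and $\gamma\in\R$ such that this functional is at most $\gamma$ on $O$ and at least $\gamma$ on $E-(0,y_0)$. Since $tO=O$ for all $t>0$, we have $\gamma\ge0$, and the functional is non-positive on $O$. Thus $(z^*,y^*)\in\mathcal S'(y_0)$. Also $y^*\ne0$, since otherwise $z^*\le0$ on $U$, and so $z^*=0$. Choose $e'$ with $y^*(e')=2$, and put
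\[
N:=\{(z,w):|y^*(w)-z^*(z)|\le1\},\qquad C:=(0,e')+(B\cap N).
\]
By Lemma~\ref{base}(ii), $C$ is a full base. As $y^*(w)-z^*(z)\ge1$ on $C$, we conclude that $\Delta_C\in\Gamma_{y_0}$.
\end{proof}

\begin{corollary}\label{cor}
Let $y_0\in ND(P(0))$.
\begin{itemize}
\item[(i)] Statements (a), (b), and (c) are equivalent if $Z$ is normed and $Z_+$ is solid. They are also equivalent if $Z$ and $Y$ are Banach spaces and $Y_+$ is solid.
\item[(ii)] Let $Z$ and $Y$ be Fr\'echet spaces, and let $Y_+$ be solid. A pointed Lagrange multiplier at $y_0$ exists if and only if the program is calm at $y_0$ and
\begin{equation}\label{dich}
Z\text{ has a continuous norm}\quad\text{or}\quad Y\text{ is not normable}.
\end{equation}
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) is contained in Theorem~\ref{main}. A Fr\'echet space has a separating sequence of continuous seminorms, and its lsc norms are continuous. So, by Proposition~\ref{adm}, condition \eqref{dich} is equivalent both to admissibility and to the existence of a pointed process in $P(Z,Y)$. Part (ii) now follows from Theorem~\ref{main}(i) and case (2) of Theorem~\ref{main}(ii).
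\end{proof}

\begin{remark}\label{rem:GM}
The multiplier given by \eqref{ray} is $\Delta(z)=\{te:t\ge\mu(z)\}$ for an lsc norm $\mu$. It is the process form of a classical exact penalty. The theorem shows that, in the situations of Corollary~\ref{cor}(i), no closed convex process can succeed where these fail.

The program in \cite{GM26} corresponds to $Z_+=\{0\}$. Assumption~1 there provides a multiplier whose graph has non-empty algebraic interior. In Banach spaces such a graph is solid, by Baire's theorem, so case (4) shows that the program is calm. (The condition $y_0\in\cl V(0)$ is not imposed in \cite{GM26}, but we did not use it in proving parts (i) and (ii).) Example~\ref{ex:dense} below is calm and has no multiplier of that kind.
\end{remark}

The following example shows that, when \eqref{dich} fails, even non-pointed multipliers may be missing.

\begin{example}\label{ex:omega}
Let $Z=\Omega=\R^{\N}$ with the product topology, $Z_+=\{z:z(1)>0\}\cup\{0\}$, $Y=\R^2$, and $Y_+=\R^2_+$. Both cones are solid and pointed. Let $\varphi$ be a discontinuous linear functional on $Z$, and put
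\[
F(x):=\{(-x(1),\varphi(x))\},\qquad G(x):=\{x\}.
\]
A point $x$ is feasible for $(P(0))$ if and only if $x=0$ or $x(1)<0$. Hence $y_0=0$ belongs to $ND(P(0))$, and there are Slater points. Condition \eqref{calm} holds with $U=\{z:z(1)\le1\}$ and $e=(2,0)$.

Let $\Delta\in P(Z,Y)$. In \eqref{ker} we can take $q_n=nq_1$, and $q_1$ is continuous. Thus $q_1$ vanishes on $Z_m:=\{z:z(1)=\dots=z(m)=0\}$ for some $m\ge1$, and $Z_m\times\{0\}\subset\Gr(\Delta)$. Being discontinuous, $\varphi$ does not vanish on $Z_m$. So $(0,-1)\in\Psi(\Delta)$, and $\Delta$ is not a Lagrange multiplier.

Now regard $F$ as taking values in $\R^2\times\{0\}\subset\R^2\times\R^{\N}$, ordered by $\R^2_+\times\R^{\N}$. The pair of spaces becomes admissible, and Theorem~\ref{main}(iii) gives $\Gamma_{y_0}\neq\emptyset$.
\end{example}

\section{Constraint Qualifications and Cones with Empty Interior}\label{sec:cq}

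The positive cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, are not solid, so the separation argument of \cite{GM22} is not available for them. In this section we first build multipliers for convex programs directly from points of $E$. The underlying device, averaging an infeasible point with a strictly feasible one, goes back to Zangwill \cite{Zangwill} in the scalar case. We then turn to nonconvex programs.

\begin{assumption}[Slater condition]\label{slater}
There are $x_1\in\Omega$ and $z_1\in G(x_1)\cap(-\inte Z_+)$. In that case we also fix $y_1\in F(x_1)$.
\end{assumption}

\begin{theorem}\label{convex}
Let the program be convex, and let $y_0\in ND(P(0))$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{slater}, condition \eqref{calm} holds with $U=-z_1-Z_+$ and $e=y_1-y_0+k$. Consequently, if $Z$ has an lsc norm, there is a pointed strict multiplier at $y_0$, whether or not $Y_+$ is solid. If $Y_+$ is solid, then $\Gamma_{y_0}\ne\emptyset$ if and only if $(Z,Y)$ is admissible.
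\item[(ii)] Let $Z$ and $Y$ be normed, and assume Robinson's condition
\[
\cone(G(\Omega)+Z_+)=Z.
\]
Suppose that either $E$ is closed, or $\Omega$ lies in a reflexive Banach space $X$ and $\Epi(F)\subset X\times Y$ and $\Epi(G)\subset X\times Z$ are closed and convex. Then there is a pointed strict multiplier at $y_0$. Neither cone has to be solid.
\end{itemize}
\end{theorem}

\begin{proof}
We first check that
\begin{equation}\label{star}
y'+t(y-y_0+k)\not\le y_0,\qquad\forall (z,y)\in E,\ \forall t>0,\ \forall y'\in V(-tz).
\end{equation}
Put $v:=(y'+ty)/(1+t)$. The point $(0,v)$ is a convex combination of $(-tz,y')$ and $(z,y)$, so $v\in V(0)+Y_+$. If \eqref{star} failed, then $v\le y_0-\frac{t}{1+t}k$, contrary to \eqref{nd}.

(i) The set $U$ is a neighbourhood of $0$, and $(-u,y_1)\in E$ for every $u\in U$. So \eqref{star} gives \eqref{calm}. The remaining assertions follow from Theorem~\ref{main}.

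(ii) We construct a bounded closed convex set $A\subset E$ with $\cone(\pi(A))=Z$. Since $V(0)\neq\emptyset$, the set $L$ in \eqref{L} contains a point $(\bar x,0,\bar y)$. If $E$ is closed, let $A$ be the intersection of $E$ with the closed unit ball centred at $(0,\bar y)$. In the other case, let $L_1$ be the intersection of $L$ with the closed unit ball centred at $(\bar x,0,\bar y)$, and let $A$ be its projection onto $Z\times Y$. This projection is closed, because $L_1$ is weakly closed and bounded sequences in $X$ have weakly convergent subsequences. In both cases, convexity shows that each point of $\pi(E)=G(\Omega)+Z_+$ has a positive multiple in $\pi(A)$. Hence $\cone(\pi(A))=Z$.

Put $C:=\{(-z,y-y_0+k):(z,y)\in A\}$. By \eqref{nd}, $(0,y_0-k)\notin E$, so $(0,0)\notin C$. Thus $C$ is a full base, and \eqref{star} says that $\Delta_C$ is strict.
\end{proof}

\begin{remark}
Part (i) answers the question of \cite{GM22} on locally convex spaces. Under the remaining hypotheses of that paper, $\Gamma_{y_0}$ is a non-empty family of multipliers exactly for admissible pairs. For Fr\'echet spaces this means exactly \eqref{dich}. There is no obstruction if $Z_+$ is solid and $\cl Z_+$ is pointed. Indeed, for $z_0\in\inte Z_+$, the gauge of $(z_0-Z_+)\cap(Z_+-z_0)$ is then a continuous norm.
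\end{remark}

\begin{example}\label{ex:dense}
Let $\Omega=\ell^1$, $Y=\ell^2$, $Y_+=\ell^2_+$, $Z=\R$, and $Z_+=\R_+$. Put $F(x):=\{x\}$ and $G(x):=\{-\sum_n x(n)\}$. Then $y_0=0$ belongs to $ND(P(0))$, and $\delta:=(1,0,0,\dots)$ is a Slater point. Theorem~\ref{convex}(i), with $k=\delta$, gives the pointed strict multiplier $\Delta(z)=\{2t\delta:t\ge|z|\}$.

The subspace $M:=\{x\in\ell^1:\sum_nx(n)=0\}$ is dense in $\ell^2$ and lies in $V(0)$. Since also $\pi(E)=\R$, we get $\mathcal S'(y_0)=\emptyset$, and so $\Gamma_{y_0}=\emptyset$. If $\Delta'\in P(Z,Y)$ has a solid graph, then $\Delta'(0)$ has interior points, as in case (4) of Theorem~\ref{main}. Hence $\Psi(\Delta')\supset M+\Delta'(0)=Y$, and $\Delta'$ is not a multiplier. Thus neither \cite{GM22} nor \cite{GM26} provides a multiplier for this program.
\end{example}

\begin{example}\label{ex:notcalm}
Let $Z=Y=\ell^2$, $Z_+=Y_+=\ell^2_+$, and $\Omega=\ell^2\times\ell^2$. Define $T:\ell^2\to\ell^2$ by $(Th)(n):=h(n)-h(n-1)$, where $h(0):=0$. This operator has dense range, and $Th\le0$ implies $h=0$. Put $F(x,h):=\{Th-x\}$ and $G(x,h):=\{x\}$. Then $V(0)=T(\ell^2)+\ell^2_+$, so $y_0=0$ belongs to $ND(P(0))$. By Theorem~\ref{convex}(ii), there is a pointed strict multiplier at $y_0$.

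However, given $U$ and $e$, we can write $e=u-Th$ with $u\in U$. Then $y:=Th-u$ belongs to $V(u)$, and $y+e=y_0$. So the program is not calm, and (c) does not imply (a) without some additional hypothesis.
\end{example}

For many nonconvex programs, the lack of interior points in $Y_+$ makes every constraint qualification superfluous.

\begin{theorem}\label{baire}
Let $Y$ be a Banach space, and let $Y_+$ be closed, generating, and not solid. Suppose that $F(\Omega)\subset H+Y_+$ for a $\sigma$-compact set $H$. Then the program is calm at every $y_0\in ND(P(0))$, and \eqref{calm} holds with $U=Z$ for all $e$ outside a meagre set. In particular, if $Z$ has an lsc norm, there is a pointed strict multiplier at $y_0$.
\end{theorem}

\begin{proof}
We first show that, for $K$ compact, the closed set $K-Y_+$ has empty interior. The argument is familiar from the theory of compactly epi-Lipschitzian sets; compare \cite{BLM}. Suppose the contrary. After translating and scaling $K$, we have $B_Y\subset K-Y_+$. Cover $K$ by finitely many balls of radius $1/2$, and let $w\in Y_+$ be an upper bound of their centres. Then $B_Y\subset w-Y_++\frac12B_Y$. By iteration,
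\[
B_Y\subset(2-2^{1-n})w-Y_++2^{-n}B_Y\subset2w-Y_++2^{-n}B_Y,\qquad\forall n\ge1.
\]
Since $Y_+$ is closed, $2w-B_Y\subset Y_+$, a contradiction.

The set $\cone(y_0-H)$ is $\sigma$-compact, so $R:=\cone(y_0-H)-Y_+$ is meagre. By Baire's theorem, $R\ne Y$. If $y\in F(\Omega)$, $t>0$, and $y+te\le y_0$, then $e\le(y_0-h)/t$ for some $h\in H$, and so $e\in R$. Thus every $e\notin R$ satisfies \eqref{calm}. The last assertion follows from Theorem~\ref{main}(i).
\end{proof}

\begin{remark}
The hypothesis on $F$ holds if $F$ is bounded below. It also holds if $F$ is single-valued and continuous on a closed subset of $\R^n$. The multiplier obtained works because no possible gain majorizes the direction $e$, so it does not measure sensitivity.

The conclusion fails for every solid $Y_+$. Take $w\in\inte Y_+$, $\Omega=[0,1]$, $Z=\R$, $Z_+=\R_+$, $F(x)=\{-xw\}$, $G(x)=\{x^2\}$, and $y_0=0$. For any $r>0$ and $e\in Y$, we have $-xw+(x^2/r)e\le0$ for small $x>0$. So the program is not calm, and by Theorem~\ref{main}(ii) it has no multiplier.
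\end{remark}

\section{Duality}\label{sec:dual}

We now apply these results to the dual program of \cite{GM22}. Let $\Phi(\Delta)$ be the set of points of $\cl\Psi(\Delta)$ which are nondominated by $\Psi(\Delta)$. For solid $Y_+$, the dual program is
\[
\text{WMax }\Phi(\Delta)\quad\text{such that}\quad\Delta\in P(Z,Y).\tag*{$(D(0))$}
\]
A point $y_0$ of $\Phi(P(Z,Y))$ is a \emph{weak maximal point} of $(D(0))$ if $y_0+\inte Y_+$ does not meet $\Phi(P(Z,Y))$.

\begin{theorem}
Let $Y_+$ and $Z_+$ be solid, let $(Z,Y)$ be admissible, and let $y_0\in ND(P(0))$. Then $y_0$ is a weak maximal point of $(D(0))$ if and only if the program is calm at $y_0$. In that case $y_0\in\Phi(\Delta_0)$ for a pointed $\Delta_0\in P(Z,Y)$.
\end{theorem}

\begin{proof}
We have $y_0\in\Phi(\Delta)$ if and only if $\Delta$ is a Lagrange multiplier at $y_0$. In view of Theorem~\ref{main}, only weak duality remains to be checked, and the argument of \cite{GM22} applies. Suppose $y'\in\Phi(\Delta)\cap(y_0+\inte Y_+)$. The open set $y'-\inte Y_+$ contains $y_0$, so it meets $V(0)\subset\Psi(\Delta)$. This is impossible, because $y'$ is nondominated by $\Psi(\Delta)$.
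\end{proof}

So far the multiplier has depended on $y_0$. For a convex program whose objective is bounded below, a single process reproduces the whole solution set.

\begin{theorem}
Let the program be convex and satisfy Assumption~\ref{slater}. Suppose that $Z$ has an lsc norm and that $F(\Omega)\subset b+Y_+$ for some $b\in Y$. Then there is a pointed $\Delta\in P(Z,Y)$ which is a strict multiplier at every point of $ND(P(0))$, and such that $(P[\Delta])$ and $(P(0))$ have the same minimizers.
\end{theorem}

\begin{proof}
Put $e:=y_1-b+k$. Since $e\ge k$, we have $e\neq0$. Take a closed absolutely convex neighbourhood $U\subset-z_1-Z_+$ of $0$. Define $C$ by \eqref{ray}, and let $\Delta:=\Delta_C$. Let $(z,w)=t(u,e)$ be a non-zero point of $\Gr(\Delta)$, with $t>0$ and $u\in U$, and let $y\in V(z)$. Since $(-u,y_1)\in E$, convexity provides $v\in V(0)$ such that
\begin{equation}\label{repair}
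v\le\frac{y+ty_1}{1+t}=y+\frac{t}{1+t}(y_1-y)\le y+t(y_1-b)=y+w-tk.
\end{equation}
By \eqref{nd} and \eqref{repair}, $y+w\not\le y_0$ for every $y_0\in ND(P(0))$. So $\Delta$ is strict at all these points. By Lemma~\ref{strict}, every minimizer of $(P(0))$ is a minimizer of $(P[\Delta])$.

Conversely, let $(x,y+w)$ be a minimizer of $(P[\Delta])$, where $y\in F(x)$, $z\in G(x)+Z_+$, and $w\in\Delta(z)$. Then $y+w$ is nondominated by $V(0)\subset\Psi(\Delta)$. Hence \eqref{nd} and \eqref{repair} force $(z,w)=(0,0)$, and $(x,y)$ is a minimizer of $(P(0))$.
\end{proof}

\section{Sensitivity Analysis}\label{sec:sens}

This section gives two ways of verifying calmness from the dependence of $V(z)$ on $z$. For $y_0\in ND(P(0))$, put $\mathcal T:=\cl\cone(E-(0,y_0))$. For a convex program in normed spaces and $y_0\in V(0)$, this cone is the graph of the contingent derivative of $V+Y_+$ at $(0,y_0)$, which is studied in \cite{GM22}. Part (i) below is a vector form of the scalar criterion in \cite{Peng}. Part (ii) is a Lipschitz criterion in the spirit of \cite[Theorem~4.9]{GM26}, which needs no base for $Y_+$.

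\begin{proposition}
Let $y_0\in ND(P(0))$.
\begin{itemize}
\item[(i)] If $\{0\}\times Y\not\subset\mathcal T$, then the program is calm at $y_0$. The converse holds if $Y_+$ is solid.
\item[(ii)] Let $Z$ and $Y$ be normed, and suppose that $V(z)\subset V(0)+Y_++c\|z\|B_Y$ for some $c\ge0$ and all $z$. If $Q:=\cone(V(0)+Y_+-y_0)$ is not dense in $Y$, then the program is calm at $y_0$. The condition on $Q$ always holds if $Y_+$ is solid.
\end{itemize}
\end{proposition}

\begin{proof}
(i) If $(0,-e)\notin\mathcal T$, choose a neighbourhood $U$ of $0$ such that $U\times\{-e\}$ misses $\mathcal T$. A failure of \eqref{calm} would give $t(u,-e)\in E-(0,y_0)$ with $t>0$ and $u\in U$, which is impossible. Conversely, \eqref{calm} implies that $(U\times(-e-Y_+))\setminus\{(0,0)\}$ misses $\cone(E-(0,y_0))$. This set is a neighbourhood of $(0,-e')$ for any non-zero $e'\in e+\inte Y_+$. Hence $(0,-e')\notin\mathcal T$.

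(ii) Since $Q$ is a cone which is not dense, there is $e\in Y$ such that the distance from $-e$ to $Q$ exceeds $c$. If \eqref{calm} failed with $U=B_Z$, then $y_0-te\in V(0)+Y_++tcB_Y$ for some $t>0$. This gives $-e\in Q+cB_Y$, a contradiction. Finally, $Q$ misses $-\inte Y_+$, because $y_0$ is nondominated by $V(0)$.
\end{proof}

\section{Conclusions}\label{sec:con}

For the spaces and cones considered in \cite{GM22}, a program has a pointed closed convex multiplier at a nondominated point precisely when it is calm there. Convexity and the Slater condition are one way of securing calmness, and they do so whether or not the objective cone is solid. Beyond normed spaces there is a second obstruction, which depends on the spaces alone. We have described it explicitly when the objective space is normable or Fr\'echet.

Three questions remain open. When $Z$ is infinite-dimensional and neither cone is solid, our conditions are sufficient, but Example~\ref{ex:notcalm} shows that calmness is not necessary. Is there a useful exact criterion in that case? Next, can reflexivity be removed from Theorem~\ref{convex}(ii)? Finally, is admissibility equivalent to the existence of a pointed process in $P(Z,Y)$ for every locally convex space $Y\neq\{0\}$?

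\begin{thebibliography}{99}

\bibitem{BLM} J.M. Borwein, Y. Lucet, B. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Anal. 7 (2000), 375--393.

\bibitem{Burke} J.V. Burke, Calmness and exact penalization, SIAM J. Control Optim. 29 (1991), 493--497.

\bibitem{ChengMao} L. Cheng, W. Mao, Theory of generating spaces of convex sets and their applications to solvability of convex programs in Banach spaces, arXiv:2210.09596.

\bibitem{Clarke} F.H. Clarke, A new approach to Lagrange multipliers, Math. Oper. Res. 1 (1976), 165--174.

\bibitem{Eid} M. Eidelheit, Zur Theorie der Systeme linearer Gleichungen, Studia Math. 6 (1936), 139--148.

\bibitem{GM19} F. Garc\'ia-Casta\~no, M.A. Melguizo Padial, A set-valued Lagrange theorem based on a process for convex vector programming, Optimization (2019); arXiv:2401.10161.

\bibitem{GM22} F. Garc\'ia-Casta\~no, M.A. Melguizo Padial, Lagrange multipliers, duality, and sensitivity in set-valued convex programming via pointed closed convex processes, arXiv:2401.07536; journal version in J. Optim. Theory Appl. 192 (2022), 1052--1066.

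\bibitem{GM26} F. Garc\'ia-Casta\~no, M.A. Melguizo-Padial, Process-based Lagrange multipliers for nonconvex set-valued optimization, arXiv:2602.06186.

\bibitem{GM26b} F. Garc\'ia-Casta\~no, M.A. Melguizo-Padial, Norm-cone conjugation for nonconvex optimization: scalar duality and exact distance penalization, arXiv:2607.13495.

\bibitem{HL} A.H. Hamel, A. L\"ohne, Lagrange duality in set optimization, J. Optim. Theory Appl. 161 (2014), 368--397.

\bibitem{HTY} X.X. Huang, K.L. Teo, X.Q. Yang, Calmness and exact penalization in vector optimization with cone constraints, Comput. Optim. Appl. 35 (2006), 47--67.

\bibitem{Jahn} J. Jahn, Vector Optimization: Theory, Applications, and Extensions, Springer, Berlin, 2004.

\bibitem{KTZ} A.A. Khan, C. Tammer, C. Z\u{a}linescu, Set-valued Optimization: An Introduction with Applications, Springer, Berlin, 2015.

\bibitem{Peng} J.-W. Peng, R. Kasimbeyli, F. Flores-Baz\'an, J.-C. Yao, Strong duality in nonconvex constrained programming via image space analysis and nonlinear cone separation, arXiv:2612.34844.

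\bibitem{Robinson} S.M. Robinson, Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976), 130--143.

\bibitem{Ursescu} C. Ursescu, Multifunctions with convex closed graph, Czechoslovak Math. J. 25 (1975), 438--441.

\bibitem{Ye} J.J. Ye, The exact penalty principle, Nonlinear Anal. 75 (2012), 1642--1654.

\bibitem{Zal} C. Z\u{a}linescu, Convex Analysis in General Vector Spaces, World Scientific, Singapore, 2002.

\bibitem{Zangwill} W.I. Zangwill, Non-linear programming via penalty functions, Management Sci. 13 (1967), 344--358.

\end{thebibliography}

\end{document}
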